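# Optimal Stealthy Attacks on Partially Observed Linear Systems: A Completion-of-Squares Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Hu recently characterized the optimal deterministic and adaptive attacks on a partially observed linear-quadratic control system, with detectability measured by the expected log-likelihood of the innovation. We give a simpler proof of their three design theorems. After linear changes of control variable, each theorem is an instance of one completion-of-squares identity, and one scalar inequality gives all of their solvability statements. No maximum principle, Hamilton–Jacobi–Bellman equation or Riccati comparison theorem is needed. Whenever the Riccati equations involved are solvable on the horizon, as they are for short horizons, the identity yields global optimality and uniqueness. Under the same proviso, it shows that the adaptive and deterministic designs use the same observation attack, and it solves the problem in which both attack channels are adaptive.

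**Key words:** stealthy attack; partial observation; completion of squares; Riccati equation; Kalman–Bucy filter

## 1 Introduction

An attack on a monitored control system lasts only as long as the measurements look plausible to the operator. The attacker must therefore weigh the damage it causes against the statistical evidence it leaves. Solving this trade-off tells the operator how much harm can pass unnoticed.

Relative entropy is a common measure of such evidence. Bai, Pasqualetti and Gupta [1] use it to quantify stealthiness in discrete time. Patil et al. [8] convert a continuous-time relative-entropy penalty into a quadratic control cost. Describing an attack through its effect on the innovation is also an established device; see, for example, [5].

Zhou and Hu [12] study a continuous-time linear system whose state and sensor are both attacked. Their main results are three design theorems.

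- Theorem 13 gives the optimal deterministic attack. Its proof uses moment equations and Pontryagin's principle. Solvability comes from a block Gershgorin theorem and two Riccati comparisons.
- Theorem 15 gives the optimal adaptive state attack for a fixed observation attack. Its proof uses the separation principle with an enlarged observation, followed by a Hamilton–Jacobi–Bellman (HJB) equation.
- Theorem 18 optimizes the observation attack through a second Pontryagin system in reversed time.

We know of no other proof of these results.

The tools used below are classical in linear-quadratic (LQ) control. Completing the square goes back at least to [2], and Sun and Xiong [9] apply it under partial observation with nonnegative weights. Comparing a controlled filter with an uncontrolled one is the idea behind Wonham's separation theorem [10]; its measurability pitfalls are discussed in [4]. Splitting the state into mean and fluctuation is standard in mean-field control [11]. Hu and Tang [6] use that splitting for one deterministic and one random controller, which is the closest precedent for our Corollary 8.

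In this paper, we take the drift of the innovation as the attacker's second control. The cost then has no cross term, and the resulting Brownian motion is the same for every admissible attack. The model, the Riccati systems with their block form, and the time reversal are due to [12], but no result of that paper is assumed. Our contributions are the following.

1. We derive all three design theorems from a single identity (Lemma 2). The explicit horizon of the deterministic theorem and the short-horizon claims of the two adaptive theorems follow from one norm estimate (Lemma 3).

2. Whenever the corresponding Riccati equations are solvable on $[0,T]$, we prove that the stated attacks are the unique global minimizers. In the adaptive case they are compared with all square-integrable observation-adapted state attacks, whereas [12, Remark 17] restricts the comparison class.

3. Under the same kind of solvability assumption, we obtain two consequences. The adaptive and deterministic designs have the same observation attack (Corollary 8). The deterministic gains also solve the problem with an adaptive observation attack (Corollary 9), which is left open in [12, Remark 16].

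Section 2 recalls the model and reduces it to innovation coordinates. Section 3 states the two lemmas. Sections 4 and 5 treat deterministic and adaptive attacks, and Section 6 concludes. The proofs are in the appendices.

**Notations.** Time subscripts are usually suppressed, and integrals without limits run over $[0,T]$. We write $(x;y)$ for vertical stacking, $\|x\|_P^2=x^\top Px$, and $x\vee y=\max\{x,y\}$. Matrix norms are operator norms, and the norm of a coefficient function is its supremum over $[0,T]$. The completed natural filtration of a process $X$ is $\{\mathscr F^X_t\}$. Uniqueness of controls is understood up to $dt\otimes d\mathbb P$-null sets.

## 2 Attacked dynamics under partial observation

This section recalls the design problem of [12] and rewrites it as a fully observed LQ problem.

### 2.1 Model setup

Let $V$ and $W$ be independent Brownian motions. Let $X_0$ be an independent Gaussian vector with mean $x_0$ and covariance $R_0$. Together they generate the filtration $\{\mathscr F_t\}$. An *attack* is an $\{\mathscr F_t\}$-progressive pair $(\rho,\tau)$ in $\mathbb R^d\times\mathbb R^m$ with $\mathbb E\int(\|\rho\|^2+\|\tau\|^2)\,dt<\infty$. The state and the observation satisfy

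$$
\begin{aligned}
dX^c&=(AX^c+Bu^a+a+\rho)\,dt+\sigma_V\,dV, & X^c_0&=X_0,\\
dY^c&=(HX^c+h+\tau)\,dt+\sigma_W\,dW, & Y^c_0&=0.
\end{aligned}\tag{1}
$$

The coefficients, the reference path $r$ and the symmetric weights $Q\ge0$, $S>0$, $P>0$ are deterministic and continuous. The constant matrices $\sigma_V,\sigma_W$ have full row rank. Put $N=\sigma_W\sigma_W^\top$ and $K=BS^{-1}B^\top$.

The agent uses the LQG controller of the unattacked system. It is built from the classical, globally solvable equations

$$
\begin{aligned}
&\dot R=AR+RA^\top+\sigma_V\sigma_V^\top-RH^\top N^{-1}HR,\\
&\dot F+A^\top F+FA-FKF+Q=0,\\
&\dot{\mathbf f}+(A^\top-FK)\mathbf f+2Fa-2Qr=0,
\end{aligned}\tag{2}
$$

with initial value $R_0$ and terminal values $F_T=0$, $\mathbf f_T=0$. Set

$$
\mathcal T=RH^\top N^{-1},\qquad \Theta=\mathcal TH,\qquad \Lambda=\mathcal TN\mathcal T^\top,\qquad b=a-\tfrac12K\mathbf f .
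$$

The agent's control, filter and innovation are

$$
\begin{aligned}
u^a&=-S^{-1}B^\top(F\hat X^a+\tfrac12\mathbf f),\\
d\hat X^a&=(A\hat X^a+Bu^a+a)\,dt+\mathcal TN^{1/2}dI^a, & \hat X^a_0&=x_0,\\
N^{1/2}dI^a&=dY^c-(H\hat X^a+h)\,dt, & I^a_0&=0.
\end{aligned}\tag{3}
$$

An attack is *admissible* if it is progressive for $\{\mathscr F^{Y^c}_t\}$. We consider three nested classes:

- $\mathscr A$, all admissible attacks;
- $\mathscr A^{\rm adap}$, those with $\tau$ deterministic and continuous;
- $\mathscr A^{\rm det}$, those with both components deterministic and continuous.

For a given $\lambda\ge0$, the attacker minimizes

$$
J(\rho,\tau)=\mathcal S-\lambda\,\mathbb E\int\big(\|X^c-r\|_Q^2+\|u^a\|_S^2\big)dt+\tfrac12\,\mathbb E\int\|\rho\|_P^2\,dt.\tag{4}
$$

Here $\mathcal S$ is the expected log-likelihood of $I^a$ relative to Wiener measure.

### 2.2 Reduction to innovation coordinates

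Define the attack-aware filter and its innovation by the linear equations

$$
\begin{aligned}
d\hat X^c&=(A\hat X^c+Bu^a+a+\rho)\,dt+\mathcal TN^{1/2}dI, & \hat X^c_0&=x_0,\\
N^{1/2}dI&=dY^c-(H\hat X^c+h+\tau)\,dt, & I_0&=0.
\end{aligned}\tag{5}
$$

Our state and control are

$$
Z=(\hat X^c;\hat X^a),\qquad w=(\rho;v),\qquad\text{where } v=H\Delta X+\tau,\quad \Delta X=\hat X^c-\hat X^a .
$$

By (3) and (5), $dI^a=N^{-1/2}v\,dt+dI$. Substituting this into (3) gives

$$
dZ=(\mathcal PZ+\mathcal Bw+\alpha)\,dt+\mathcal C\,dI,\qquad Z_0=(x_0;x_0),\tag{6}
$$

where

$$
\mathcal P=\begin{bmatrix}A&-KF\\0&A-KF\end{bmatrix},\quad \mathcal B=\operatorname{diag}(I_d,\mathcal T),\quad \alpha=(b;b),\quad \mathcal C=(\mathcal T;\mathcal T)N^{1/2}.
$$

The noise cancels in the difference of the two rows, so $\Delta X_0=0$ and

$$
\tfrac{d}{dt}\Delta X=A\Delta X+\rho-\mathcal Tv=(A-\Theta)\Delta X+\rho-\mathcal T\tau.\tag{7}
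$$

Finally, put

$$
\mathcal W=\operatorname{diag}(P,N^{-1}),\quad \mathcal Q=-2\lambda\operatorname{diag}(Q,FKF),\quad \mathbf q=\lambda(2Qr;-FK\mathbf f).
$$

**Proposition 1.**

*(i) The process $I$ is the same Brownian motion for every admissible attack. Moreover, $\mathscr F^I_t=\mathscr F^{Y^c}_t$ and $\hat X^c_t=\mathbb E(X^c_t\mid\mathscr F^{Y^c}_t)$.*

*(ii) There is a constant $J_0$ such that, on $\mathscr A$,*

$$
J=J_0+\mathbb E\int\big(\tfrac12\|w\|_{\mathcal W}^2+\tfrac12Z^\top\mathcal QZ+\mathbf q^\top Z\big)dt.\tag{8}
$$

*(iii) Every feedback that is affine in $Z_t$, with continuous deterministic coefficients, defines an admissible attack.*

## 3 A square identity and a solvability bound

This section contains the two facts on which all three theorems rest. Consider a system with deterministic initial state $z_0$ and its cost,

$$
\begin{aligned}
dz&=(\mathsf Az+\mathsf Bw+\mathsf a)\,dt+\mathsf C\,dI,\\
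\mathsf J(w)&=\mathbb E\Big[\gamma^\top z_T+\int\big(\tfrac12\|w\|_{\mathsf W}^2+\tfrac12z^\top\mathsf Qz+\mathsf q^\top z\big)dt\Big].
\end{aligned}\tag{9}
$$

The coefficients are deterministic and continuous, $\gamma$ is a constant vector, $\mathsf W>0$, and $\mathsf Q$ is symmetric *of any sign*. Controls are $\{\mathscr F^I_t\}$-progressive and square-integrable. With $\mathsf R=\mathsf B\mathsf W^{-1}\mathsf B^\top$, the associated equations are

$$
\begin{aligned}
&\dot\Pi+\mathsf A^\top\Pi+\Pi\mathsf A-\Pi\mathsf R\Pi+\mathsf Q=0, & \Pi_T&=0,\\
&\dot{\mathsf g}+(\mathsf A^\top-\Pi\mathsf R)\mathsf g+\Pi\mathsf a+\mathsf q=0, & \mathsf g_T&=\gamma.
\end{aligned}\tag{10}
$$

The first equation is locally Lipschitz and invariant under transposition, and the second is linear. Hence a solution of (10) is unique, $\Pi$ is symmetric, and $\mathsf g$ exists wherever $\Pi$ does.

**Lemma 2.** *Suppose that (10) is solvable on $[0,T]$. Put $\mathsf k(z)=-\mathsf W^{-1}\mathsf B^\top(\Pi z+\mathsf g)$ and*

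$$
\mathsf c=\tfrac12z_0^\top\Pi_0z_0+\mathsf g_0^\top z_0+\int\big(\mathsf g^\top\mathsf a-\tfrac12\|\mathsf g\|_{\mathsf R}^2+\tfrac12\operatorname{Tr}(\mathsf C^\top\Pi\mathsf C)\big)dt.\tag{11}
$$

*(a) For every control,*

$$
\mathsf J(w)=\mathsf c+\tfrac12\,\mathbb E\int\|w-\mathsf k(z)\|_{\mathsf W}^2\,dt .
$$

*Hence the feedback $w=\mathsf k(z)$ is the unique minimizer.*

*(b) For every deterministic control,*

$$
\mathsf J(w)=\mathsf c+\kappa+\tfrac12\int\|w-\mathsf k(\mathbb Ez)\|_{\mathsf W}^2\,dt,
$$

*where $\kappa\ge0$ does not depend on $w$, $\mathsf a$ or $\mathsf q$. Hence $w=\mathsf k(\mathbb Ez)$ is the unique deterministic minimizer. It is continuous, and it is the mean of the minimizer in (a).*

**Lemma 3.** *Let $\mu\ge\|\mathsf Q\|+\|\mathsf A\|$ and $\nu\ge\|\mathsf R\|+\|\mathsf A\|$ be positive. If $T\sqrt{\mu\nu}<\pi/2$, then (10) is solvable on $[0,T]$ and*

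$$
\|\Pi\|\le\sqrt{\mu/\nu}\,\tan\big(T\sqrt{\mu\nu}\big).
$$

*If $\mathsf Q\equiv0$, then (10) is solvable for every $T$.*

When $\mathsf C=0$, both lemmas can be read in reversed time. The derivatives of $z,\Pi,\mathsf g$ then change sign, and the endpoints $0$ and $T$ exchange roles.

## 4 Optimal deterministic attacks

We first apply the lemmas to (6) and (8) as they stand. Let $\mathcal R=\operatorname{diag}(P^{-1},\Lambda)$, and consider

$$
\begin{aligned}
&\dot M+\mathcal P^\top M+M\mathcal P-M\mathcal RM+\mathcal Q=0, & M_T&=0,\\
&\dot g+(\mathcal P^\top-M\mathcal R)g+M\alpha+\mathbf q=0, & g_T&=0.
\end{aligned}\tag{12}
$$

Write $M=\begin{bmatrix}F^c&F^a\\G^c&G^a\end{bmatrix}$ and $g=(\mathbf f^\rho;\mathbf g^\tau)$. The six blocks of (12) are the six equations of system (25) in [12].

**Theorem 4** ([12, Theorem 13]). *If (12) is solvable on $[0,T]$, then the unique minimizer of $J$ over $\mathscr A^{\rm det}$ is*

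$$
\begin{aligned}
\rho^*&=-P^{-1}(F^cm^c+F^am^a+\mathbf f^\rho),\\
\tau^*&=-H(m^c-m^a)-HR(G^cm^c+G^am^a+\mathbf g^\tau),
\end{aligned}\tag{13}
$$

*where $m^c=\mathbb EX^c$ and $m^a=\mathbb E\hat X^a$ are the means under this attack.*

*Let $b_{\mathcal P}=(\|A\|\vee\|A-KF\|)+\|KF\|$. System (12) has a unique solution on $[0,T]$ if $\lambda=0$, or if*

$$
T<\frac{\pi/2}{\sqrt{\big[2\lambda(\|Q\|\vee\|FKF\|)+b_{\mathcal P}\big]\big[(\|P^{-1}\|\vee\|\Lambda\|)+b_{\mathcal P}\big]}}.\tag{14}
$$

The first term of $\tau^*$ cancels the trace that the discrepancy $\Delta X$ would leave in the innovation. The second is the drift $v$ that the attacker chooses to pay for.

**Remark 5.** The state weight $\mathcal Q$ is negative semidefinite, so the minimized Hamiltonian is concave in the state. The usual convexity-based sufficiency theorems for Pontryagin's principle therefore do not apply directly when $\lambda>0$. Lemma 2 proves global optimality regardless of this sign.

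## 5 Optimal adaptive attacks

We now let the state attack depend on the observations. Throughout this section, "for small $T$" means for all $T$ below a positive threshold, the model data being fixed on some interval $[0,T_0]$.

### 5.1 The state attack

To match the formulas of [12], we use the state $\Phi=(\hat X^c;\hat X^a;\Delta X)$, with $\Phi_0=(x_0;x_0;0)$. Define

$$
D^\phi=\begin{bmatrix}A&-KF&0\\ \Theta&A-KF-\Theta&0\\0&0&A-\Theta\end{bmatrix},\qquad
Q^\phi=\operatorname{diag}\big(-\lambda Q,\,-\lambda FKF,\,\tfrac12H^\top N^{-1}H\big),
$$

$$
e=(I_d;0;I_d),\qquad e_\Delta=(0;0;I_d),\qquad G=(0;\mathcal T;-\mathcal T),\qquad O=eP^{-1}e^\top,
$$

$$
d^\phi=(b;b;0),\qquad \ell^\phi=(\mathbf q;0),\qquad \ell^\tau=e_\Delta H^\top N^{-1}\tau .
$$

For a continuous function $\tau$, consider

$$
\begin{aligned}
&\dot F^\phi+(D^\phi)^\top F^\phi+F^\phi D^\phi-F^\phi OF^\phi+2Q^\phi=0, & F^\phi_T&=0,\\
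&\dot{\mathbf f}^\phi+\big((D^\phi)^\top-F^\phi O\big)\mathbf f^\phi+F^\phi(d^\phi+G\tau)+\ell^\phi+\ell^\tau=0, & \mathbf f^\phi_T&=0.
\end{aligned}\tag{15}
$$

Neither $F^\phi$ nor the solvability of (15) depends on $\tau$.

**Theorem 6** ([12, Theorem 15]). *Fix a continuous deterministic $\tau$. If (15) is solvable on $[0,T]$, then*

$$
\rho^*(\tau)=-P^{-1}e^\top(F^\phi\Phi+\mathbf f^\phi)\tag{16}
$$

*is the unique minimizer of $J(\cdot,\tau)$ among all $\rho$ with $(\rho,\tau)\in\mathscr A^{\rm adap}$. For small $T$, system (15) has a unique solution.*

### 5.2 The observation attack

Given $F^\phi$, set

$$
\begin{aligned}
Q^F&=F^\phi GN+e_\Delta H^\top, & L&=(D^\phi)^\top-F^\phi O-Q^FG^\top,\\
\Xi&=Q^FN^{-1}(Q^F)^\top, & U&=O+GNG^\top .
\end{aligned}
$$

In this notation the forward system of [12] is

$$
\begin{aligned}
\dot F^\tau&=L^\top F^\tau+F^\tau L-F^\tau\Xi F^\tau-U, & F^\tau_0&=0,\\
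\dot{\mathbf f}^\tau&=(L^\top-F^\tau\Xi)(\mathbf f^\tau+\Phi_0)+F^\tau(F^\phi d^\phi+\ell^\phi)+d^\phi, & \mathbf f^\tau_0&=0.
\end{aligned}\tag{17}
$$

**Theorem 7** ([12, Theorem 18]). *Suppose that (15) and (17) are solvable on $[0,T]$. Exactly one continuous function $\tau^*$ satisfies*

$$
\tau^*=-(Q^F)^\top(F^\tau\mathbf f^\phi+\mathbf f^\tau+\Phi_0)-NG^\top\mathbf f^\phi,\tag{18}
$$

*where $\mathbf f^\phi$ solves (15) with $\tau=\tau^*$. The pair $(\rho^*(\tau^*),\tau^*)$ is the unique minimizer of $J$ over $\mathscr A^{\rm adap}$. For small $T$, system (17) has a unique solution.*

### 5.3 Relation between the information structures

By Lemma 2(b), the gain from adapting $\rho$ is the same for every $\tau$. The outer optimization of Theorem 7 therefore repeats the one already solved in Theorem 4.

**Corollary 8.** *Suppose that (12) and (15) are solvable on $[0,T]$. Let $(\rho^{\rm det},\tau^{\rm det})$ be the attack (13). Then the unique minimizer of $J$ over $\mathscr A^{\rm adap}$ is*

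$$
\tau^*=\tau^{\rm det},\qquad \rho^*=\rho^{\rm det}-P^{-1}e^\top F^\phi(\Phi-\mathbb E\Phi).
$$

Under these hypotheses the adaptive design can be computed without (17). The two observation attacks, found to be numerically close in [12, Section 6.1], are in fact equal.

**Corollary 9.** *Suppose that (12) is solvable on $[0,T]$. Then the unique minimizer of $J$ over the full class $\mathscr A$ is (13) with $(m^c,m^a)$ replaced by $(\hat X^c,\hat X^a)$.*

The obstacle anticipated in [12, Remark 16] is that an adaptive $\tau$ would make the driving noise depend on the control. Proposition 1(i) shows that this does not happen, because the attacker knows $\tau$ and subtracts it from the observation.

## 6 Conclusions and future studies

The three design theorems of Zhou and Hu follow from one identity and one scalar estimate. When the relevant Riccati equations are solvable, the same identity identifies the adaptive observation attack with the deterministic one and solves the fully adaptive problem.

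The solvability conditions given here are only sufficient, and we have not determined the largest horizon on which an optimal attack exists. It would also be of interest to treat attacks that change the noise intensity, for which the cancellations behind Proposition 1 and Lemma 2(b) are no longer available.

## References

[1] C.-Z. Bai, F. Pasqualetti and V. Gupta. Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. *Automatica*, 82, 2017.

[2] R. W. Brockett. *Finite Dimensional Linear Systems*. Wiley, 1970.

[3] A. S. Cherny. On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. *Theory Probab. Appl.*, 46(3):406–419, 2002.

[4] T. T. Georgiou and A. Lindquist. The separation principle in stochastic control, redux. *IEEE Trans. Automat. Control*, 58, 2013.

[5] Z. Guo, D. Shi, K. H. Johansson and L. Shi. Optimal linear cyber-attack on remote state estimation. *IEEE Trans. Control Netw. Syst.*, 4, 2017.

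[6] Y. Hu and S. Tang. Mixed deterministic and random optimal control of linear stochastic systems with quadratic costs. arXiv:1708.06547, 2017.

[7] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I: General Theory*. Second edition, Springer, 2001.

[8] A. Patil, K. Morgenstein, L. Sentis and T. Tanaka. Path integral methods for synthesizing and preventing stealthy attacks in nonlinear cyber-physical systems. arXiv:2504.17118, 2025.

[9] J. Sun and J. Xiong. Stochastic linear-quadratic optimal control with partial observation. arXiv:2202.13632, 2022.

[10] W. M. Wonham. On the separation theorem of stochastic control. *SIAM J. Control*, 6, 1968.

[11] J. Yong. A linear-quadratic optimal control problem for mean-field stochastic differential equations. arXiv:1110.1564, 2011.

[12] H. Zhou and R. Hu. Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach. arXiv:2605.05545, 2026.

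## A Proof of Proposition 1 in Section 2

We use two textbook results [7, Chapters 7 and 10]. Neither involves a control problem.

**(KB) The Kalman–Bucy filter.** Consider the input-free system

$$
dX^0=AX^0dt+\sigma_VdV,\qquad dY^0=HX^0dt+\sigma_WdW,\qquad X^0_0=X_0-x_0,\quad Y^0_0=0 .
$$

Its filtering error $\varepsilon$ and normalized innovation $I$ solve

$$
d\varepsilon=(A-\Theta)\varepsilon\,dt+\sigma_VdV-\mathcal T\sigma_WdW,\qquad N^{1/2}dI=H\varepsilon\,dt+\sigma_WdW,\tag{19}
$$

with $\varepsilon_0=X_0-x_0$ and $I_0=0$. The process $I$ is a Brownian motion with $\mathscr F^I_t=\mathscr F^{Y^0}_t$. The error $\varepsilon_t$ is centered, has covariance $R_t$, and is independent of $\mathscr F^I_t$.

**(G) Girsanov's formula.** Let $\bar W$ be a Brownian motion in some filtration, and let $\beta$ be a non-anticipative path functional. Suppose that an adapted process $\eta$ satisfies $\eta_t=\int_0^t\beta_s(\eta)\,ds+\bar W_t$, with $\int\|\beta_s(\eta)\|^2ds<\infty$ almost surely. Then the law of $\eta$ is determined by $\beta$ and is absolutely continuous with respect to Wiener measure. Its log-density, evaluated at $\eta$, is $\int\beta^\top d\eta-\frac12\int\|\beta\|^2dt$.

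**Proof of Proposition 1.** (i) Subtract (5) from (1). All inputs cancel, and $(X^c-\hat X^c,I)$ solves (19). It therefore coincides with the pair $(\varepsilon,I)$ of (KB), whatever the attack.

For an admissible attack, (3) and (5) show that $Z$ and $I$ are adapted to $\{\mathscr F^{Y^c}_t\}$. Conversely, suppose that the attack is deterministic or is produced by a finite-dimensional linear filter of $Y^c$. Then $Z$, $Y^c$ and the state of that filter solve a linear equation driven by $I$, so $\mathscr F^{Y^c}_t\subset\mathscr F^I_t$. This covers the kind of class considered in [12, Remark 17]. Appendix E proves the same inclusion for every admissible attack. Thus $\varepsilon_t$ is centered and independent of $\mathscr F^{Y^c}_t$, and (i) follows.

(ii) By (3), $\hat X^a$ solves a linear equation driven by either $Y^c$ or $I^a$, so these two processes generate the same filtration. Hence $v$ is a non-anticipative functional of $I^a$. It is square-integrable by (7). Applying (G) to $dI^a=N^{-1/2}v\,dt+dI$ gives

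$$
\mathcal S=\mathbb E\Big[\int v^\top N^{-1/2}dI+\tfrac12\int\|v\|^2_{N^{-1}}dt\Big]=\tfrac12\,\mathbb E\int\|v\|^2_{N^{-1}}dt .
$$

By (i) and (3),

$$
\mathbb E\|X^c-r\|_Q^2=\mathbb E\|\hat X^c-r\|_Q^2+\operatorname{Tr}(QR),\qquad \|u^a\|_S^2=\|F\hat X^a+\tfrac12\mathbf f\|_K^2 .
$$

Expanding these two squares in (4) gives (8).

(iii) The closed loop is a linear equation, so it has a unique square-integrable solution. In it, (3) and (5) form a linear equation for $Z$ driven by $Y^c$. Hence $Z$ and the attack are adapted to $\{\mathscr F^{Y^c}_t\}$. ∎

## B Proofs of Lemmas 2 and 3 in Section 3

**Proof of Lemma 2.** Put $y=\Pi z+\mathsf g$. By Itô's formula and (10), the drift of $\frac12z^\top\Pi z+\mathsf g^\top z$ is

$$
y^\top\mathsf Bw+\tfrac12\|y\|_{\mathsf R}^2-\tfrac12z^\top\mathsf Qz-\mathsf q^\top z+\Big(\mathsf g^\top\mathsf a-\tfrac12\|\mathsf g\|_{\mathsf R}^2+\tfrac12\operatorname{Tr}(\mathsf C^\top\Pi\mathsf C)\Big).
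$$

Add the running cost. The terms in $\mathsf Q$ and $\mathsf q$ cancel, and

$$
\tfrac12\|w\|_{\mathsf W}^2+y^\top\mathsf Bw+\tfrac12\|y\|_{\mathsf R}^2=\tfrac12\|w-\mathsf k(z)\|_{\mathsf W}^2 .
$$

The stochastic integral has mean zero because $\mathbb E\sup_t\|z_t\|^2<\infty$. Integrating and taking expectations gives the identity in (a). The square vanishes exactly when $z$ solves the linear closed-loop equation, which has a unique solution.

For deterministic $w$, the fluctuation $\tilde z=z-\mathbb Ez$ solves $d\tilde z=\mathsf A\tilde z\,dt+\mathsf C\,dI$ with $\tilde z_0=0$. Also

$$
w-\mathsf k(z)=\big(w-\mathsf k(\mathbb Ez)\big)+\mathsf W^{-1}\mathsf B^\top\Pi\tilde z .
$$

The first term is deterministic and the second is centered. This gives the identity in (b), with $\kappa=\frac12\mathbb E\int\|\Pi\tilde z\|_{\mathsf R}^2dt$. Neither $\Pi$ nor $\tilde z$ involves $w$, $\mathsf a$ or $\mathsf q$.

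The remaining square vanishes exactly when $\mathbb Ez$ solves the linear closed-loop ODE. That ODE is the expectation of the closed-loop equation in (a), which proves the last assertions. ∎

**Proof of Lemma 3.** On the maximal interval of existence, set $x(s)=\int_{T-s}^T\|\dot\Pi_t\|\,dt$, so that $\|\Pi_{T-s}\|\le x(s)$. By (10) and $2x\le1+x^2$,

$$
x'\le\|\mathsf Q\|+2\|\mathsf A\|x+\|\mathsf R\|x^2\le\mu+\nu x^2 .
$$

Hence $\arctan\big(\sqrt{\nu/\mu}\,x(s)\big)\le s\sqrt{\mu\nu}$. This gives the stated bound and excludes blow-up. If $\mathsf Q\equiv0$, then $\Pi\equiv0$ is a solution. ∎

## C Proof of Theorem 4 in Section 4

By the two forms of (7), the map $(\rho,\tau)\mapsto(\rho,v)$ is a bijection of the continuous deterministic pairs. Equations (6) and (8) have the form (9), with $z=Z$, $\gamma=0$ and

$$
(\mathsf A,\mathsf B,\mathsf a,\mathsf W,\mathsf Q,\mathsf q)=(\mathcal P,\mathcal B,\alpha,\mathcal W,\mathcal Q,\mathbf q).
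$$

Then (10) is (12), and $\mathsf W^{-1}\mathsf B^\top=\operatorname{diag}(P^{-1},HR)$. Since $\mathbb EZ=(m^c;m^a)$ and $\tau=v-H(m^c-m^a)$, Lemma 2(b) gives (13).

For solvability, split $\mathcal P$ into its diagonal and off-diagonal parts to get $\|\mathcal P\|\le b_{\mathcal P}$. Also

$$
\|\mathcal Q\|=2\lambda(\|Q\|\vee\|FKF\|),\qquad \|\mathcal R\|=\|P^{-1}\|\vee\|\Lambda\| .
$$

If $\mathcal Q\equiv0$, and in particular if $\lambda=0$, the last assertion of Lemma 3 applies. Otherwise, apply Lemma 3 with $\mu$ and $\nu$ equal to the two brackets in (14). ∎

## D Proofs of Theorems 6 and 7 and Corollaries 8 and 9 in Section 5

**Proof of Theorem 6.** Substitute $v=H\Delta X+\tau$ in (6)–(8). This gives

$$
d\Phi=(D^\phi\Phi+e\rho+d^\phi+G\tau)\,dt+(\mathcal C;0)\,dI,
$$

$$
J=J_0+\tfrac12\int\|\tau\|_{N^{-1}}^2dt+\mathbb E\int\big(\tfrac12\|\rho\|_P^2+\Phi^\top Q^\phi\Phi+(\ell^\phi+\ell^\tau)^\top\Phi\big)dt .
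$$

For fixed $\tau$ this has the form (9), with $z=\Phi$, $w=\rho$, $\gamma=0$ and

$$
(\mathsf A,\mathsf B,\mathsf a,\mathsf W,\mathsf Q,\mathsf q)=(D^\phi,\ e,\ d^\phi+G\tau,\ P,\ 2Q^\phi,\ \ell^\phi+\ell^\tau).\tag{20}
$$

Then (10) is (15). By Proposition 1(i), every admissible $\rho$ is a control in the sense of Section 3. Lemma 2(a) gives (16), which is admissible by Proposition 1(iii).

The function $R$ does not depend on $T$. Lemma 3, applied to the equation for $F$ in (2), bounds $F$ uniformly for small $T$. So $D^\phi$, $O$ and $Q^\phi$ are uniformly bounded. Lemma 3 now shows that (15) is solvable for small $T$, with $F^\phi$ uniformly bounded. ∎

**Proof of Theorem 7.** Write $f=\mathbf f^\phi$, and let $j(\tau)=J(\rho^*(\tau),\tau)$. By (11) and (20), up to a constant independent of $\tau$,

$$
j(\tau)=\Phi_0^\top f_0+\int\big(\tfrac12\|\tau\|_{N^{-1}}^2+f^\top(d^\phi+G\tau)-\tfrac12f^\top Of\big)dt .
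$$

Remove the cross term by setting $w=\tau+NG^\top f$. Since $F^\phi G\tau+\ell^\tau=Q^FN^{-1}\tau$, the second equation of (15) and the cost become

$$
-\dot f=Lf+Q^FN^{-1}w+F^\phi d^\phi+\ell^\phi,\qquad f_T=0,
$$

$$
j=\Phi_0^\top f_0+\int\big(\tfrac12\|w\|_{N^{-1}}^2-\tfrac12f^\top Uf+(d^\phi)^\top f\big)dt .
$$

A continuous $w$ determines $f$, and hence $\tau$. So $\tau\mapsto w$ is a bijection of the continuous functions.

This is (9) in reversed time, with $z=f$, $\mathsf C=0$, $\gamma=\Phi_0$ and

$$
(\mathsf A,\mathsf B,\mathsf a,\mathsf W,\mathsf Q,\mathsf q)=(L,\ Q^FN^{-1},\ F^\phi d^\phi+\ell^\phi,\ N^{-1},\ -U,\ d^\phi).
$$

Here $\mathsf R=\Xi$, and the reversed system (10) is (17) with $\Pi=F^\tau$ and $\mathsf g=\mathbf f^\tau+\Phi_0$. By Lemma 2(b), the unique minimizer is characterized by

$$
w=-(Q^F)^\top(F^\tau f+\mathbf f^\tau+\Phi_0),
$$

which is (18). Together with Theorem 6, this proves joint optimality and uniqueness.

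The uniform bounds on $F$ and $F^\phi$ also bound $L$, $\Xi$ and $U$. Lemma 3 therefore solves (17) for small $T$. ∎

**Proof of Corollary 8.** In (20), $\tau$ enters only through $\mathsf a$ and $\mathsf q$. Lemma 2(b) therefore gives

$$
\min_{\rho:\,(\rho,\tau)\in\mathscr A^{\rm det}}J(\rho,\tau)=j(\tau)+\kappa,
$$

with $\kappa$ independent of $\tau$. By Theorem 4, the left side is minimized only at $\tau^{\rm det}$, so the same holds for $j$. Lemma 2(b) also gives $\mathbb E\rho^*(\tau^{\rm det})=\rho^{\rm det}$. Subtracting its expectation from (16) yields the formula for $\rho^*$. ∎

**Proof of Corollary 9.** Apply Lemma 2(a) to the data of Appendix C, and recover $\tau=v-H\Delta X$. By Proposition 1, the identity holds on all of $\mathscr A$, and the minimizing feedback belongs to $\mathscr A$. ∎

## E Proposition 1(i) for nonlinear attacks

We prove that $\mathscr F^{Y^c}_t\subset\mathscr F^{Y^0}_t=\mathscr F^I_t$ for every admissible attack. This is needed only to go beyond the linear comparison class of Appendix A. Deducing measurability from uniqueness in law follows an idea of Cherny [3].

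The difference $X^c-X^0$ starts at $x_0$ and solves a linear ODE with input $Bu^a+a+\rho$. It is therefore adapted to $\{\mathscr F^{Y^c}_t\}$. Hence

$$
Y^c_t=Y^0_t+\int_0^t\beta_s(Y^c)\,ds,\tag{21}
$$

where $\beta=H(X^c-X^0)+h+\tau$ is a non-anticipative functional of $Y^c$ that is almost surely square-integrable in time. In particular, $\mathscr F^{Y^0}_t\subset\mathscr F^{Y^c}_t$.

Let $\xi=(X_0,\ V,\ W-\sigma_W^\top N^{-1}\sigma_WW)$, with the processes taken over all of $[0,T]$. Then $\xi$ is independent of $\sigma_WW$ and determines $X^0$. Moreover,

$$
\mathscr F_t\subset\mathscr G_t:=\sigma(\xi)\vee\mathscr F^{Y^0}_t .
$$

Given $\xi$, the drift $HX^0$ of $Y^0$ is deterministic. By the Cameron–Martin theorem, the density

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\int(HX^0)^\top N^{-1}\sigma_W\,dW-\tfrac12\int\|HX^0\|_{N^{-1}}^2dt\Big)
$$

defines an equivalent probability under which $N^{-1/2}Y^0$ is a Brownian motion independent of $\xi$.

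Take any $C\in\sigma(\xi)$ of positive probability. Under $\mathbb Q(\cdot\mid C)$, the process $N^{-1/2}Y^0$ is still a $\{\mathscr G_t\}$-Brownian motion, and $Y^c$ is an adapted solution of (21). By (G), the law of $Y^c$ under $\mathbb Q(\cdot\mid C)$ does not depend on $C$. Thus $Y^c$ and $\xi$ are independent under $\mathbb Q$.

Let $\zeta$ be bounded and $\mathscr F^{Y^c}_t$-measurable. It is $\mathscr G_t$-measurable, and $\xi$ is $\mathbb Q$-independent of $\sigma(\zeta)\vee\mathscr F^{Y^0}_t$. Therefore

$$
\zeta=\mathbb E^{\mathbb Q}\big(\zeta\mid\sigma(\xi)\vee\mathscr F^{Y^0}_t\big)=\mathbb E^{\mathbb Q}\big(\zeta\mid\mathscr F^{Y^0}_t\big).
$$

Since $\mathbb Q$ and $\mathbb P$ have the same null sets, $\zeta$ is $\mathscr F^{Y^0}_t$-measurable. ∎
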